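\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}

\begin{document}

\title{\bf The number of non-alternating subproblems needed to replace two crossing ellipsoidal constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}
\small{\bf Abstract}\ Nguyen and Sheu solve quadratic programs with two non-alternating constraints by reduction to a single constraint. We determine how far such a reduction extends when the feasible set may be replaced by many pieces, chosen before the objective is known. The pieces include compact non-alternating sets with linear cuts and their affine images, each described by at most $m$ inequalities. Suppose the boundaries of two ellipsoids in $\R^n$, $n\ge6$, cross transversally, and fix $m\ge3$. The least number of pieces that gives the optimal value of every normalized quadratic objective within $\varepsilon$ is $\Theta(\varepsilon^{-\iota/2})$, where the integer $\iota$ is read off from the inertia of the constraint pencil. A finite exact replacement exists if and only if $\iota=0$. A generic pair has $\iota=\lfloor(n-1)/2\rfloor$, and then the same order holds without cuts. An explicit pair needs $2^{\Omega(n)}$ pieces at an accuracy depending only on $m$.

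\medskip
{\bf Key words} Non-convex quadratic programming, alternating level sets, CDT problem, disjunctive reformulation, pencil of quadrics, lower bound.
\end{quote}

\section{Introduction}

Let $f,g,h$ be quadratic functions on $\R^n$, and consider
\[
{\rm(P)}\qquad \min\{f(x):\ g(x)\le0,\ h(x)\le0\}.
\]
Write $\D=\{g\le0\}\cap\{h\le0\}$ and $X=\{g=0\}\cap\{h=0\}$. The quadratic parts of $g$ and $h$ are $x^TBx$ and $x^TCx$. With $\hat x=(1,x)$, let $M(f)$ be the symmetric matrix such that $f(x)=\hat x^TM(f)\hat x$. Norms are Euclidean or spectral.

Three classes of quadratic programs concern us.
\begin{itemize}
\item{[Non-Alter]} (Nguyen and Sheu \cite[2020]{NS}): $h$ does not change sign on $\{g=0\}$, and $g$ does not change sign on $\{h=0\}$. This is Assumption~2 of \cite{NS}, and we call such a pair \emph{non-alternating}. With one more assumption, which replaces Slater's, they reduce (P) to problems with a single constraint.
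\item{[eTRS]}: a ball constraint and a fixed number of linear, ball or reverse ball constraints. Bienstock and Michalka \cite[2014]{BM} solve this in polynomial time by enumerating faces.
\item{[CDT]} \cite[1985]{CDT}: here, two ellipsoidal constraints. Bienstock \cite[2016]{B} gave a polynomial-time algorithm by a different route.
\end{itemize}

Nguyen and Sheu argue from examples that alternation is what makes (P) hard. An obvious way around alternation is to replace $\D$ by several sets from the first two classes and take the best of the resulting values. We ask how many sets this takes.

\medskip
\noindent{\bf Pieces.} A \emph{flat} is an affine subspace, possibly empty. A \emph{quadric} is a set $\{z\in L:q(z)=0\}$, where $L$ is a flat and $q$ is a polynomial of degree at most two, possibly zero. A system of quadratic inequalities is \emph{simple} if the common zero set of each of its subfamilies is a quadric. An \emph{$m$-piece} is an affine image in $\R^n$ of a nonempty compact set defined, in any dimension, by a simple system of at most $m$ inequalities. Section~2 shows that [Non-Alter], with or without linear cuts, and [eTRS] give simple systems.

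Pieces $P_1,\dots,P_N$ form an \emph{$\varepsilon$-reduction} of $\D$ if
\begin{equation}\label{red}
\Big|\min_i\min_{P_i}f-\min_{\D}f\Big|\le\varepsilon\|M(f)\|\qquad\text{for every quadratic }f.
\end{equation}
The pieces need not cover $\D$ or lie in it. Let $N_m(\varepsilon)$ be the least size of an $\varepsilon$-reduction by $m$-pieces.

\medskip
Throughout the paper we make the following assumption.

\smallskip
\noindent{\bf Assumption E:} $B\succ0$, $C\succ0$, $X\ne\emptyset$, and $\nabla g,\nabla h$ are linearly independent at every point of $X$.
\smallskip

A \emph{member} of the pencil is a matrix $Q=\alpha M(g)+\beta M(h)$ with $(\alpha,\beta)\neq0$. It is \emph{normalized} if $\alpha^2+\beta^2=1$. Let $n_\pm(Q)$ count its positive and negative eigenvalues, and put
\[
p=\min_Q\max\{n_+(Q),n_-(Q)\},\qquad \iota=p-1.
\]
We call $\iota$ the \emph{alternation index}. Our main result is that, for fixed $g,h,m$ and $\varepsilon\to0$,
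\begin{equation}\label{main}
N_m(\varepsilon)=\Theta(\varepsilon^{-\iota/2})\qquad(n\ge6,\ m\ge3).
\end{equation}
Section~3 proves the lower bound for every $m\ge1$. It also gives a pair for which the bound is exponential in $n$ at a fixed accuracy. Section~4 attains the bound with flat ellipsoids cut by at most two half-spaces. For a generic pair, $\iota=\lfloor(n-1)/2\rfloor$ and flat ellipsoids alone attain it. The exponent is then sharp for [Non-Alter] itself.

The closest earlier result known to us is that of Kelly, Ouyang and Yang \cite[2023]{KOY}. They reformulate the problem over two balls exactly by partitioning the feasible set. Two balls have $\iota=0$, and \eqref{main} shows that, for $n\ge6$, no finite family of pieces is exact when $\iota>0$. Joyce and Yang \cite[2024]{JY} extend convex hull results to many non-intersecting constraints. Argue, K{\i}l{\i}n\c{c}-Karzan and Wang \cite[2023]{AKW} decide when the semidefinite cone cut by two inequalities is rank-one generated. For [CDT], Anstreicher \cite[2024]{A} uses branching, and Burer and Anstreicher \cite[2026]{BA} study strengthened semidefinite relaxations. We know of no earlier lower bound for reductions of the form \eqref{red}.

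The scale $\sqrt\varepsilon$ and the use of squared distances as test functions go back to the approximation of convex bodies by polytopes \cite[1974]{Du}, \cite[1975]{BI}. The layers in Theorem~\ref{nocut} follow the pattern of cap coverings \cite[2017]{AFM}. Studying an intersection of two quadrics through the linear spaces on members of its pencil is classical \cite[1972]{R}.

\section{Which sets are pieces, and how large is the index?}

\noindent{\bf $-$ Discussions about pieces:}

We use the $\mathcal S$-lemma with equality of Xia, Wang and Sheu \cite[2016]{XWS} in the following form. Suppose a quadratic $q$ is not affine and takes both signs. If a quadratic $q'$ is nonnegative on $\{q=0\}$, then $q'+\mu q\ge0$ everywhere for some $\mu\in\R$.

\begin{lemma}\label{simple}
A system $q_1\le0,\dots,q_m\le0$ is simple in each of the following cases:
\begin{itemize}
\item[\rm(i)] every two non-affine functions in it form a non-alternating pair;
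\item[\rm(ii)] all the Hessians are multiples of one matrix.
\end{itemize}
\end{lemma}

\begin{proof}
(i) The affine functions of a subfamily vanish on a flat. So it suffices to show that pairwise non-alternating functions $q_1,\dots,q_k$ cut a quadric out of any flat $L$. We use induction on $k$.

If $q_1|_L$ is affine or does not change sign, its zero set is a flat, and we replace $L$ by it. Otherwise, for each $j>1$, some function $\pm q_j+\mu_jq_1$ is nonnegative on $L$. Its zero set in $L$ is a flat $L_j$. The common zero set is then the quadric $\{q_1=0\}\cap L\cap L_2\cap\dots\cap L_k$.

(ii) If a subfamily contains a non-affine function, subtracting multiples of it makes all the others affine.
\end{proof}

In particular, a nonempty section of an ellipsoid by a flat is a $1$-piece. We call it a \emph{flat ellipsoid}.

\medskip
\noindent{\bf $-$ Discussions about the index:}

\begin{lemma}\label{index}
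Every member is indefinite, and $0\le\iota\le\lfloor(n-1)/2\rfloor$. The minimum defining $p$ is attained with $\alpha\beta<0$. If every member has rank at least $n$, then $\iota=\lfloor(n-1)/2\rfloor$.
\end{lemma}

\begin{proof}
Assumption E forces $n\ge2$. The function $\alpha g+\beta h$ vanishes on $X$ with nonzero gradient, so it takes both signs.

Consider $\theta M(h)-(1-\theta)M(g)$ for $\theta\in[0,1]$. The sets of $\theta$ where $n_+>(n+1)/2$ and where $n_->(n+1)/2$ are relatively open and disjoint. They contain $1$ and $0$ respectively. Some $\theta$ therefore lies in neither, which gives $p\le\lceil n/2\rceil$.

A member with $\alpha\beta\ge0$ has a definite block of order $n>\lceil n/2\rceil$, so it does not attain $p$. Finally, rank at least $n$ implies $\max\{n_+,n_-\}\ge\lceil n/2\rceil$.
\end{proof}

Symmetric matrices of corank at least two have codimension three. The rank condition in Lemma~\ref{index} thus holds for an open dense set of pairs, which we call \emph{generic}.

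\begin{example}
For two crossing balls, some member represents a nonconstant affine function. It has $n_+=n_-=1$, so $\iota=0$.
\end{example}

\begin{example}\label{ex}
For $x=(u,v)\in\R^k\times\R^k$, let
\[
g=2\|u\|^2+\|v\|^2-3,\qquad h=\|u\|^2+2\|v\|^2-3.
\]
Then $X=\{\|u\|=\|v\|=1\}$ and Assumption E holds. Every member has a definite block of order $k$, so $\iota=k-1$. The case $k=1$ is, up to scaling, an example in the last section of \cite{NS}.
\end{example}

\section{Lower bounds for the number of pieces}

\begin{theorem}\label{lower}
Under Assumption E, let $n\ge6$ and $m\ge1$. There is $c=c(g,h,m)>0$ such that $N_m(\varepsilon)\ge c\,\varepsilon^{-\iota/2}$ for $0<\varepsilon\le1$.
\end{theorem}

\begin{theorem}\label{expo}
For each $m\ge1$ there is $c_m>0$, independent of $k$, such that the pair in Example~\ref{ex} satisfies
\[
N_m(\varepsilon)\ge c_m\,(c_m/\varepsilon)^{(k-1)/2}\qquad(0<\varepsilon\le1).
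\]
\end{theorem}

Two lemmas prepare the proofs. The first says that the points of $X$ served by one face of a piece are almost isotropic for a single member of the pencil. The second says that such sets are small. We write $Q(a,b)=a^TQb$, and call a set \emph{$\eta$-separated} if its points have mutual distances at least $\eta$.

\begin{lemma}\label{iso}
There is $\Lambda\ge1$ with the following property. Suppose $N$ $m$-pieces form an $\varepsilon$-reduction, where $0<\varepsilon\le1$, and put $r=\sqrt\varepsilon$. Then every $\Lambda r$-separated set $Y\subset X$ splits into at most $\Lambda N$ classes, and each class $S$ has a normalized member $Q$ with
\begin{equation}\label{isotropy}
|Q(\hat x,\hat x')|\le\Lambda r\|x-x'\|\qquad(x,x'\in S).
\end{equation}
The number $\Lambda$ depends only on $m$ and on upper bounds for $\|M(g)\|$, $\|M(h)\|$, $\|B^{-1}\|$ and $\max_X\|x\|$.
\end{lemma}

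\begin{proof}
All implied constants depend only on the listed quantities. We choose $\Lambda$ large in terms of them.

\smallskip
\noindent\emph{Step 1: faces.} Let a piece be $P=A(\widetilde P)$, where $A$ is affine and $\widetilde P$ is the feasible set of a simple system. Write the common zero set of each subfamily as $\{z\in L:q(z)=0\}$. Its points at which $q|_L$ has zero gradient form a flat, which we write in the same way with $q=0$. This gives at most $J=2^{m+1}$ pairs $(L,q)$, which we call the \emph{faces} of $P$.

Let $z$ minimize a smooth function $F$ on $\widetilde P$. Then $z$ is a local minimizer on the common zero set of the constraints active at $z$. Hence, for some face, $z\in L$, $q(z)=0$, and
\begin{equation}\label{lag}
\nabla F(z)^T(z'-z)=\mu\,\nabla q(z)^T(z'-z)\qquad(z'\in L)
\end{equation}
for some $\mu\in\R$. At a regular point this is Lagrange's rule. At a singular point, use the flat of singular points and $\mu=0$.

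\smallskip
\noindent\emph{Step 2: classes.} Applying \eqref{red} to $-g$ and $-h$ shows that $g,h\le O(\varepsilon)$ on every piece. For $x\in Y$ and $\tau\in[1,2]$, put
\[
k_\tau=g+\tau h,\qquad f_{x,\tau}(y)=\|y-x\|^2-k_\tau(y).
\]
The minimum of $f_{x,1}$ on $\D$ is zero. So some piece $P$ contains a point $y$ with $f_{x,1}(y)\le O(\varepsilon)$. Each of the terms $\|y-x\|^2$, $-g(y)$, $-h(y)$ is at least $-O(\varepsilon)$, and therefore
\begin{equation}\label{close}
\|y-x\|=O(r),\qquad |g(y)|+|h(y)|=O(\varepsilon).
\end{equation}
It follows that $\min_Pf_{x,\tau}\le O(\varepsilon)$ for every $\tau\in[1,2]$, on the same piece $P$. By the same reasoning, every minimizer of $f_{x,\tau}$ on $P$ satisfies \eqref{close}.

For each of the $J+1$ weights $\tau=1,1+1/J,\dots,2$, choose a minimizer $z_\tau(x)$ of $f_{x,\tau}\circ A$ on $\widetilde P$. Choose also a face and a multiplier $\mu_\tau(x)$ as in \eqref{lag}. Two distinct weights $s,t$ receive the same face. Label $x$ by the piece, this face, and $(s,t)$. There are at most $NJ(J+1)^2$ labels, and they define the classes.

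\smallskip
\noindent\emph{Step 3: ratios of multipliers.} Fix a class $S$ with face $(L,q)$ and weights $s,t$. If $S$ is a single point, any $Q$ will do, so assume otherwise. Let $q_2$ be the quadratic part of $q$. The quadratic part of $k_\tau$ is $K_\tau(w)=w^T(B+\tau C)w$, which is comparable to $\|w\|^2$.

Take distinct $x,x'\in S$ at distance $\rho\ge\Lambda r$, and take $\tau,\sigma\in\{s,t\}$. Put $z=z_\tau(x)$, $z'=z_\sigma(x')$, $y=A(z)$ and $y'=A(z')$. Since $q(z)=q(z')=0$, we have $\nabla q(z)^T(z'-z)=-q_2(z'-z)$. Thus \eqref{lag} and \eqref{close} give
\begin{align*}
-\mu_\tau(x)\,q_2(z'-z)&=2(y-x)^T(y'-y)+K_\tau(y'-y)-k_\tau(y')+k_\tau(y)\\
&=K_\tau(x-x')+O(r\rho).
\end{align*}
Exchanging the two points gives
\[
-\mu_\sigma(x')\,q_2(z'-z)=K_\sigma(x-x')+O(r\rho).
\]
For large $\Lambda$ both right sides are positive and comparable to $\rho^2$. In particular the multipliers are nonzero. Division removes the unknown quadric:
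\[
\frac{\mu_\tau(x)}{\mu_\sigma(x')}=\frac{K_\tau(x-x')}{K_\sigma(x-x')}\,\big(1+O(r/\rho)\big).
\]
Define $\kappa(x)=\mu_s(x)/\mu_t(x)$ and $R(x,x')=K_s(x-x')/K_t(x-x')\in[\frac12,2]$. Dividing the case $(\tau,\sigma)=(s,t)$ by the case $(t,t)$ yields
\begin{equation}\label{kappa}
\kappa(x)=R(x,x')+O(r/\|x-x'\|).
\end{equation}

\smallskip
\noindent\emph{Step 4: one member serves the whole class.} Let $x_0,x_1\in S$ realize the diameter $\delta$ of $S$, and put $\kappa_0=R(x_0,x_1)$. Since $R$ is symmetric, \eqref{kappa} shows that both $\kappa(x_0)$ and $\kappa(x_1)$ equal $\kappa_0+O(r/\delta)$. Every $x\in S$ is at distance at least $\delta/2$ from some $x_j$, $j\in\{0,1\}$. Applying \eqref{kappa} to $(x,x_j)$ and $(x_j,x)$ gives $\kappa(x)=\kappa_0+O(r/\delta)$.

Hence $R(x,x')=\kappa_0+O(r/\|x-x'\|)$ for all distinct $x,x'\in S$. The function
\[
\phi=k_s-\kappa_0k_t=(1-\kappa_0)g+(s-\kappa_0t)h
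\]
vanishes on $X$. Therefore
\[
-2\,\hat x^TM(\phi)\hat x'=K_s(x-x')-\kappa_0K_t(x-x')=O(r\|x-x'\|).
\]
Because $(s-\kappa_0t)-t(1-\kappa_0)=s-t$, one coefficient of $\phi$ has absolute value at least $1/(3J)$. Normalizing $M(\phi)$ proves \eqref{isotropy}.
\end{proof}

\begin{lemma}\label{count}
Suppose $d:=n-p\ge3$. Let $0<r\le1$, and let $S\subset X$ be an $r$-separated set satisfying \eqref{isotropy} for a normalized member $Q$. Then $|S|=O(r^{1-d})$, with a constant depending only on $g,h,\Lambda$.
\end{lemma}

\begin{proof}
The larger of the $p$-th largest eigenvalues of $Q$ and $-Q$ is a positive continuous function of the normalized member. It is therefore at least some $\gamma=\gamma(g,h)>0$. Changing the sign of $Q$ if necessary, choose a $p$-dimensional subspace $V\subset\R^{n+1}$ on which $Q(v,v)\ge\gamma\|v\|^2$.

Let $\delta=O(1)$ be the diameter of $S$. If $\delta=O(r)$, then $|S|=O(1)$. So we may assume that $\delta/r$ exceeds a large constant. Put $c=\lambda_{\min}(B)/(8\|B\|)$, and split $S$ into $O(1)$ clusters of diameter at most $c\delta$. It suffices to count one cluster $S'$.

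Choose $x_0\in S'$ and $x_1\in S$ with $\|x_1-x_0\|\ge\delta/2$. Put
\[
e=\frac{x_1-x_0}{\|x_1-x_0\|},\qquad \bar e=(0,e),\qquad E={\rm span}\{\hat x_0,\bar e\}.
\]
By \eqref{isotropy},
\begin{equation}\label{plane}
Q(\hat x_0,\hat x_0)=0,\qquad Q(\hat x_0,\bar e)=O(r),\qquad Q(\bar e,\bar e)=O(r/\delta).
\end{equation}
Thus $Q\le\gamma/2$ on the unit vectors of $E$, and the angle between $V$ and $E$ is bounded below. Let $\Pi$ and $\Pi'$ be the orthogonal projections onto $(V+E)^\perp$ and $(V+\R\hat x_0)^\perp$. These spaces have dimensions $d-1$ and $d$, and the second contains the first.

For distinct $x,x'\in S'$, write $\Delta=\hat x-\hat x'$ and $\ell=\|\Delta\|\in[r,\delta]$. We claim that
\begin{equation}\label{claims}
\|\Pi\Delta\|\le r\ \Longrightarrow\ \ell=O(r/\delta^2),\qquad
\|\Pi'\Delta\|\le r\ \Longrightarrow\ \ell=O(r).
\end{equation}
In both cases we can write
\[
\Delta=v+\alpha\hat x_0+\beta\bar e+\zeta,\qquad v\in V,\quad\|\zeta\|\le r,\quad|\alpha|+|\beta|=O(\ell),
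\]
with $\beta=0$ in the second case. From \eqref{isotropy} we have $Q(\Delta,\Delta)=O(r\ell)$ and $Q(\Delta,\hat x_j)=O(r\delta)$ for $j=0,1$. The latter also gives $Q(\Delta,\bar e)=O(r)$. Together with \eqref{plane}, these show that the form $Q$ has value $O(r\ell)$ at $\Delta-\alpha\hat x_0-\beta\bar e=v+\zeta$. Hence $\|v\|=O(\sqrt{r\ell})$. The first coordinates of $\Delta$ and $\bar e$ vanish, so $\alpha=O(\sqrt{r\ell})$ as well. We obtain
\begin{equation}\label{chord}
x-x'=\beta e+O(\sqrt{r\ell}).
\end{equation}
For $\beta=0$ this proves the second claim.

For the first claim we use the curvature of $\{g=0\}$. Every $y\in X$ satisfies $\nabla g(x_0)^T(y-x_0)=-(y-x_0)^TB(y-x_0)$. Consequently
\[
|\nabla g(x_0)^Te|\ge\tfrac12\lambda_{\min}(B)\,\delta,\qquad
|\nabla g(x_0)^T(x-x')|\le2\|B\|c\,\delta\ell=\tfrac14\lambda_{\min}(B)\,\delta\ell.
\]
Take the inner product of \eqref{chord} with $\nabla g(x_0)$, and use $|\beta|\ge\ell-O(\sqrt{r\ell})$. This gives $\delta\ell=O(\sqrt{r\ell})$, which is the first claim.

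Now divide the image of $S'$ under $x\mapsto\Pi\hat x$ into $O((\delta/r)^{d-1})$ cells of diameter at most $r/2$. By \eqref{claims}, the points over one cell are within $O(r/\delta^2)$ of each other. The one additional coordinate of $\Pi'\hat x$ therefore ranges over $O(\delta^{-2})$ intervals of length $r/2$. Points with the same cell and interval are within $O(r)$ of each other, again by \eqref{claims}, so there are $O(1)$ of them. Altogether,
\[
|S'|=O\big(\delta^{d-3}r^{1-d}\big)=O(r^{1-d}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{lower}]
By Lemma~\ref{index}, $d=n-p\ge\lfloor n/2\rfloor\ge3$. The set $X$ is a manifold of dimension $n-2$, so it has a $\Lambda r$-separated subset with $\Omega(r^{2-n})$ points. Lemmas~\ref{iso} and~\ref{count} cover this subset by $O(N)$ classes of size $O(r^{1-d})$. Hence $N=\Omega(r^{d+1-n})=\Omega(r^{-\iota})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{expo}]
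For this pair, $\Lambda$ in Lemma~\ref{iso} can be chosen independently of $k$. Put $\eta=3\Lambda r$ and $c_m=1/(36\Lambda^2)$. If $\eta>1$, the asserted bound is less than one, so assume $\eta\le1$.

Let $U$ be a maximal $\eta$-separated subset of the unit sphere of $\R^k$. The balls of radius $2\eta$ around its points cover the shell $1-\eta\le\|u\|\le1+\eta$. Comparing volumes gives $|U|\ge(2\eta)^{1-k}$.

Apply Lemma~\ref{iso} to $Y=U\times U$. On $X$, a normalized member satisfies
\[
-2Q(\hat x,\hat x')=(2\alpha+\beta)\|u-u'\|^2+(\alpha+2\beta)\|v-v'\|^2.
\]
One of the two coefficients has absolute value at least $1/\sqrt2$. Suppose it is the first. Two points of the class with $v=v'$ then satisfy $\|u-u'\|\le2\sqrt2\Lambda r<\eta$, so they coincide. The other case is symmetric. Each class thus has at most $|U|$ points, and $\Lambda N\ge|U|\ge(6\Lambda r)^{1-k}$.
\end{proof}

\section{Solving (P) with the optimal number of pieces}

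\begin{theorem}\label{upper}
Under Assumption E, $N_3(\varepsilon)=O(\varepsilon^{-\iota/2})$. The pieces can be taken to be flat ellipsoids cut by at most two half-spaces, all contained in $\D$. If $\iota=0$, then $\D$ is a finite union of such pieces.
\end{theorem}

Each of these subproblems belongs to [eTRS] after an affine change of variables.

In this section $r>0$ is small, and constants depend only on $g$ and $h$. A family of subsets of $\D$ \emph{serves} $y\in\D$ if one of them contains a point $y'$ such that $\|y'-y\|=O(r)$ and every constraint active at $y$ is active at $y'$.

\begin{lemma}\label{serve}
A finite family of pieces in $\D$ that serves every point of $\D$ is an $O(r^2)$-reduction.
\end{lemma}

\begin{proof}
Let $\|M(f)\|\le1$, and let $y$ minimize $f$ on $\D$. The active gradients are uniformly independent, by Assumption E and compactness. So $y$ has KKT multipliers $\alpha,\beta=O(1)$. The Lagrangian $f+\alpha g+\beta h$ is stationary at $y$ and agrees with $f$ at both $y$ and $y'$. Hence $0\le f(y')-f(y)=O(r^2)$.
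\end{proof}

We shall use the fact that a bounded semialgebraic set of dimension at most $j$ can be covered by $O(r^{-j})$ balls of radius $r$; see Yomdin and Comte \cite[2004, Chapter 5]{YC}.

\begin{lemma}\label{net}
Fix a semialgebraic family of flats of positive dimension, with a parameter set of dimension at most $j$. It has a subfamily of $O(r^{-j})$ flats with the following property. If $y\in\{g\le0\}$ lies on a flat of the family, then a flat of the subfamily contains a point $y'\in\{g\le0\}$ with $\|y'-y\|=O(r)$, and $g(y')=0$ if $g(y)=0$. The same holds for $h$.
\end{lemma}

\begin{proof}
Choose coordinates in which $\{g\le0\}$ is the unit ball. For a flat meeting the ball, let $a$ be its point nearest to the origin, let $\rho=(1-\|a\|^2)^{1/2}$, and let $T$ be the orthogonal projection onto its direction space. The triples $(a,\rho,T)$ form a bounded semialgebraic set of dimension at most $j$. Choose an $r$-net of $O(r^{-j})$ of them.

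Write $y=a+\rho w$ with $Tw=w$ and $\|w\|\le1$. If $g(y)=0$, we may take $\|w\|=1$, even when $\rho=0$. Let $(a',\rho',T')$ be a net triple within distance $r$. Put $w'=\|w\|\,T'w/\|T'w\|$, or $w'=0$ if $w=0$. Then $y'=a'+\rho'w'$ has the required properties.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{upper}]
By Lemma~\ref{index}, we may rescale and exchange $g,h$ so that $\phi=h-g$ satisfies
\[
n_+(M(\phi))=p\ge n_-(M(\phi))=p'\ge1.
\]
Write $\phi=\|u\|^2-\|v\|^2$, where $u(x)\in\R^p$ and $v(x)\in\R^{p'}\subset\R^p$ are affine in $x$. Fix a unit vector $e\in\R^{p'}$.

Let $\mathcal H$ consist of the identity and all hyperplane reflections of $\R^p$. It has dimension $p-1=\iota$, and any two vectors of equal length are related by some $H\in\mathcal H$. For $H\in\mathcal H$ define the flats
\[
W_H=\{u=Hv\},\qquad W_H^-=\{u\in Hv+\R e\},\qquad W_H^+=\{u\in H(v+\R e)\}.
\]
When nonempty, they have dimension at least $n-p\ge1$.

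The flats $W_H$ cover $\{\phi=0\}$. If $\|u\|\le\|v\|$, then $\|u-\tau e\|=\|v\|$ for some $\tau$, so the flats $W_H^-$ cover $\{\phi\le0\}$. Similarly the flats $W_H^+$ cover $\{\phi\ge0\}$. On each $W_H^\pm$ the parameter $\tau$ along $e$ is an affine function of $x$, and $\phi$ factors:
\[
\phi=\tau(\tau+2e^THv)\ \text{ on }W_H^-,\qquad \phi=\tau(\tau+2e^Tv)\ \text{ on }W_H^+.
\]
Consider the sets
\[
W_H\cap\{g\le0\},\qquad W_H^-\cap\{g\le0,\ \phi\le0\},\qquad W_H^+\cap\{h\le0,\ \phi\ge0\}.
\]
All of them lie in $\D$, and together they cover it. Each is a union of at most two pieces of the stated kind. If $\iota=0$, then $\mathcal H$ is finite and we are done.

In general, apply Lemma~\ref{net} to the three families, using $h$ for the third. Keep the $O(r^{-\iota})$ corresponding pieces. On $W_H$ we have $g=h$, so the pieces of the first kind serve every point of $X$ by a point of $X$.

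Let $y\in\D$. We treat the case $\phi(y)\le0$; the other case is the same with $h$ and $W_H^+$. Fix a large constant $\Lambda_1$, and then a larger one $\Lambda_2$.

\smallskip
\noindent Case 1: the distance from $y$ to $\{\phi=0\}$ exceeds $\Lambda_1r$. Then $h$ is inactive at $y$. The point $y'$ that Lemma~\ref{net} supplies on a flat $W_H^-$ still has $\phi(y')<0$. It lies in a retained piece and serves $y$.

\smallskip
\noindent Case 2: that distance is at most $\Lambda_1r$, and $g(y)<-\Lambda_2r$. Neither constraint is active at $y$. The nearest point of $\{\phi=0\}$ has $g<0$, so it is within $O(r)$ of a retained piece of the first kind.

\smallskip
\noindent Case 3: that distance is at most $\Lambda_1r$, and $g(y)\ge-\Lambda_2r$. Then $|g(y)|+|h(y)|=O(r)$. By transversality and compactness, $y$ is within $O(r)$ of $X$. It is therefore served by a piece of the first kind.

\smallskip
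Lemma~\ref{serve}, with $r$ a small multiple of $\sqrt\varepsilon$, completes the proof.
\end{proof}

\subsection{Dispensing with the cuts}

\begin{theorem}\label{nocut}
Under Assumption E, if $n\ge5$, then $N_1(\varepsilon)=O\big(\varepsilon^{-\lfloor(n-1)/2\rfloor/2}\big)$. The pieces can be taken to be flat ellipsoids contained in $\D$.
\end{theorem}

\begin{proof}
Fix $\lambda>1$ with $\lambda B\succ C$ and $\lambda C\succ B$. The function $\psi=h-\lambda g$ is strictly concave. So if $\ell$ is the affine function tangent to $\psi$ at any point, then $\psi\le\ell$. The slices
\begin{equation}\label{slice}
\{g\le0,\ \ell=-jr\},\qquad j=0,1,2,\dots,
\end{equation}
are thus flat ellipsoids in $\D$, when nonempty. There are similar slices with $g$ and $h$ exchanged.

For $y\in\D$ put $a=-g(y)$, $b=-h(y)$ and $\delta(y)=\max\{a,b\}$. The distance from $y$ to $X$ is $O(\delta(y))$. Fix a small constant $c>0$, and then a smaller one $\delta_0>0$.

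\smallskip
\noindent$\odot$ \emph{Points with $\delta(y)\le r$.} The $O(r^{-\iota})$ pieces of the first kind in the preceding proof serve them.

\smallskip
\noindent$\odot$ \emph{Points with $t\le\delta(y)\le2t$, where $t=2^ir\le\delta_0$ and $i\ge0$.} Choose a $c\sqrt t$-net of $X$ with $O(t^{-(n-2)/2})$ points. Assign $y$ to a net point $x$ with $\|y-x\|\le2c\sqrt t$.

Suppose first that $b\ge2\lambda a$. Then $h$ is inactive at $y$, and $\psi(y)\in[-2t,-t/2]$. Let $\ell$ be tangent to $\psi$ at $x$. Since $0\le\ell(y)-\psi(y)=O(c^2t)$, we have $\ell(y)\in[-2t,0]$. The gradients of $g$ and $\ell$ are uniformly independent near $x$. So we can move $y$ by $O(r)$, keeping $g$ fixed, onto a slice \eqref{slice} with $j\le2t/r$. This uses $O(t/r)$ pieces for each net point. The case $a\ge2\lambda b$ is symmetric.

In the remaining case, $a,b\ge t/(2\lambda)$. Define a Euclidean norm by
\[
\|w\|_x^2=\frac{\|w\|^2}{t}+\frac{(\nabla g(x)^Tw)^2+(\nabla h(x)^Tw)^2}{t^2}.
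\]
Taylor's formula gives $\|y-x\|_x=O(1)$. It also shows that $g$ and $h$ vary by $O(c't)$ on the $\|\cdot\|_x$-ball of radius $c'\le1$ about $y$. For a small constant $c'$ this ball is an ellipsoid in $\D$. Thus $O(1)$ such balls cover all the remaining points assigned to $x$.

\smallskip
\noindent$\odot$ \emph{Points with $\delta(y)\ge\delta_0$.} These form a compact set disjoint from $X$. It suffices to serve a neighborhood of each of them with $O(1/r)$ pieces. For an interior point of $\D$, one ball is enough.

If $g(y)=0>h(y)$, then $\psi(y)<0$. Since the Hessian of $\psi$ is nonsingular, we can take $\ell$ tangent to $\psi$ at a point near $y$ so that $\ell(y)<0$ and $\nabla\ell,\nabla g(y)$ are independent. As before, $O(1/r)$ slices \eqref{slice} serve a neighborhood of $y$. The case $h(y)=0>g(y)$ is symmetric.

\smallskip
Since $n\ge5$, the total number of pieces is
\[
O\Big(r^{-\iota}+r^{-1}+r^{-1}\sum_{t=2^ir}t^{(4-n)/2}\Big)=O\big(r^{-\iota}+r^{-(n-2)/2}\big).
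\]
Both $\iota$ and $(n-2)/2$ are at most $\lfloor(n-1)/2\rfloor$. Lemma~\ref{serve} finishes the proof.
\end{proof}

\begin{corollary}
Under Assumption E, let $n\ge6$.
\begin{itemize}
\item[\rm(i)] For each fixed $m\ge3$, $N_m(\varepsilon)=\Theta(\varepsilon^{-\iota/2})$.
\item[\rm(ii)] For a generic pair and each fixed $m\ge1$, $N_m(\varepsilon)=\Theta\big(\varepsilon^{-\lfloor(n-1)/2\rfloor/2}\big)$.
\item[\rm(iii)] Some finite family of pieces gives the exact optimal value of {\rm(P)} for every quadratic objective if and only if $\iota=0$.
\end{itemize}
\end{corollary}

\begin{proof}
The number $N_m(\varepsilon)$ is nonincreasing in $m$. Parts (i) and (ii) therefore follow from Lemma~\ref{index} and Theorems~\ref{lower}, \ref{upper} and~\ref{nocut}. A finite exact family makes $N_m(\varepsilon)$ bounded for some $m$, which forces $\iota=0$. The converse is in Theorem~\ref{upper}.
\end{proof}

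\section{Final Discussions}

For two transversally crossing ellipsoids in dimension at least six, the index $\iota$ measures the cost of alternation. Crossing alone is not the obstacle, since pairs of index zero need only finitely many pieces. Each further unit of index multiplies the number of pieces by a factor of order $\varepsilon^{-1/2}$. For a generic pair, neither linear cuts nor affine lifting improves the exponent obtained with flat ellipsoids.

The lower bounds concern a family fixed before the objective is given. They apply equally to a scheme that selects one piece from such a family after seeing the objective. They do not apply to algorithms that construct new subproblems from the objective, so they are consistent with the polynomial algorithm of \cite{B}. Some bound on $m$ is also necessary, because a single polytope with many facets can approximate $\D$.

Two cases are left open. Lemma~\ref{count} needs $n-p\ge3$, so we have not determined the exponent for all pairs when $n\le5$. We have also not determined it for $m\le2$ when $\iota<\lfloor(n-1)/2\rfloor$.

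\end{document}
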